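# Reverse Diffusion Turns Fixed-Scale Score Matching into Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The known theorems that match diffusion score matching with maximum likelihood in regular models share one parameter across all noise levels and weight the levels as the likelihood prescribes. We remove both requirements. The score is fitted separately at every level, and we study the law generated by the reverse SDE. This law retains all the Fisher information: maximum likelihood on generated responses agrees with maximum likelihood on real responses up to $o_P(n^{-1/2})$. The score class need not be identifiable. The result covers mixed linear regression (MLR) with any number of components, overspecified mixtures, and, for symmetric MLR, tanh networks of any width. For regular score classes we find the limit law of the whole generated density and of its Kullback–Leibler divergence. For symmetric MLR in dimension $d$ with signal strength $\eta$, the asymptotic Kullback–Leibler risk is of order $(d+\eta)/n$ for a single-level fit, $(d+\log\eta)/n$ for the sampler, and $d/n$ after refitting. Among the standard samplers, only the exact time reversal is always efficient.

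## 1 Introduction

A regression function says little about a multimodal response, so one estimates the whole conditional law. A latent-variable model does this with one parameter vector, fitted by maximum likelihood or Expectation-Maximization (EM). A diffusion model solves a denoising problem at every noise level and chains the solutions through a reverse stochastic differential equation (SDE) (Song et al., 2021a).

Chewi et al. (2025) and Luo and Hashemi (2026) showed that the two approaches can be equally efficient. Their theorems concern an identifiable parameter that is *tied* across noise levels, with the levels weighted as in the likelihood. Diffusion models in use differ on each count. The network varies with the noise level, the weighting is chosen freely, the network weights are not identifiable, and the product is a sampler.

Our leading example is the symmetric mixed linear regression (MLR) model of Luo and Hashemi,
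$$
y\mid x\sim \tfrac{1+\tanh\nu^*}{2}\,\mathcal N(\langle\theta^*,x\rangle,1)+\tfrac{1-\tanh\nu^*}{2}\,\mathcal N(-\langle\theta^*,x\rangle,1),\qquad \theta^*\neq0. \tag{1}
$$
They showed that one noise level is a poor source of information about this model. The high-noise limit of the loss sees only $\theta\tanh\nu$. At any fixed level, the gradient in $\nu$ vanishes as the signal grows. An *untied* diffusion model, which fits every level on its own, is built entirely from such fits.

> **Questions:** *Does a sampler assembled from separate fixed-scale fits lose information compared with maximum likelihood? What is the limit law of the distribution it generates, and what does score blindness cost it?*

**Score matching and statistical efficiency.** Koehler et al. (2023) showed that noiseless score matching is inefficient when the data law has poor isoperimetry. The likelihood weighting of Song et al. (2021b) underlies the two efficiency theorems above. For the generated law, the usual guarantee is the Girsanov bound by the integrated score error (Chen et al., 2023). Dupuis et al. (2026) studied the slack in that bound. Miyatake (2026) computed fixed-level variances for linear score classes and integrated them to obtain minimax rates.

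Expansions of a sampler's output in a score perturbation appear in Cao et al. (2023) and, for Gaussian data, in Hurault et al. (2025). The closest precedent we know for our limit law is Bhatt et al. (2026). They proved a central limit theorem for the class probabilities generated in a categorical model with time-dependent fitted parameters, and used it to compare training losses.

**Score blindness and the role of the sampler.** Wenliang and Kanagawa (2020) observed that scores are insensitive to the weights of separated components. Lütke Schwienhorst et al. (2026) overcame this with a tied, time-integrated estimator. Dennehy et al. (2026) estimated weights from generated samples and bounded the error by the training loss. Such bounds do not determine whether sampling loses information.

### 1.1 Technical Overview and Contributions

To first order, sampling is the adjoint of training. Training applies an isometry $D$ to the fluctuation of the data, followed by a projection $\Pi$ onto the score class. Sampling then applies $D^*$. When the levels are untied, $\Pi$ is orthogonal whatever the loss weighting, so $D^*\Pi D$ is a self-adjoint contraction. It fixes the likelihood score of every model that the class covers.

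- **Efficiency of the Generated Law** (Section 3). Maximum likelihood on generated responses is asymptotically equivalent to maximum likelihood on real responses (Main Theorem 3.2). The score class may be singular and overparameterized.
- **Limit Law and Exact Kullback–Leibler Asymptotics** (Section 4). For regular classes, the generated density is a shrinkage estimator in the eigenbasis of $D^*\Pi D$ (Main Theorem 4.1). The Girsanov bound sums the eigenvalues, whereas the true divergence sums their squares.
- **Score Matching Blindness and the Choice of Sampler** (Section 5). In model (1), blindness costs order $\eta$ extra degrees of freedom at one level and none after refitting. The sampler has order $d+\log\eta$ degrees of freedom in total (Main Theorem 5.1). Any other amount of sampler noise, including the probability flow ODE, can lose efficiency (Proposition 5.2).

Perturbing a minimizer in a prescribed direction is a standard device in sieve estimation (Shen, 1997; Nickl, 2007). Analytic geometry was developed as a tool for singular models by Watanabe (2009).

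**Table 1: Comparison with related work.**

| | Model | Fit across levels | Main result |
|---|---|---|---|
| Chewi et al. (2025) | Regular family | Tied, likelihood weighting | Efficient parameter estimate |
| Luo and Hashemi (2026) | Model (1) | Tied, likelihood weighting | Efficient parameter estimate; pointwise blindness |
| Bhatt et al. (2026) | Categorical | Time-dependent | Limit of generated class probabilities |
| This paper | Analytic conditional models | Untied, any weighting | Efficient generated law, also for singular classes; limit of the density for regular classes; sharp cost of blindness |

**Organization.** Section 2 defines the sampler and the score classes. Sections 3–5 state the results with proof sketches. Appendices A–D contain the complete proofs.

## 2 Problem Setup

### 2.1 Conditional Laws and the Reverse Diffusion

We observe $n$ independent pairs $(x_i,y_i)\sim P$ in $\mathbb R^d\times\mathbb R^m$. The covariate law $P_X$ has a density and finite moments of all orders. The unconditional case $d=0$ is allowed. Write the conditional density as $p^*(y\mid x)=\phi(y)h(x,y)>0$, where $\phi$ is the standard Gaussian density.

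We index the variance-preserving diffusion by its retained-signal level $a\in[0,1]$. With $\xi$ standard Gaussian, the diffused response is $\sqrt a\,y+\sqrt{1-a}\,\xi$. Multiplying it by $\sqrt a$ gives
$$U_a=ay+\sqrt{a(1-a)}\,\xi .$$
These are the marginals of a Brownian bridge $U$ from $0$ to $y$. We write $\mathbb E$ for expectation over $(x,y,U)$, with the training sample held fixed. Define
$$h_a(x,u)=\mathbb E_\xi\, h(x,u+\sqrt{1-a}\,\xi),\qquad b_a^*=\nabla_u\log h_a .$$
The score of the diffused response at $w$ is $-w+\sqrt a\,b^*_a(x,\sqrt a\,w)$, so fitting the score is the same as fitting the *drift* $b^*$. In these coordinates, the reverse SDE with infinite horizon and drift $b$ is
$$dU_a=b_a(x,U_a)\,da+dB_a,\qquad U_0=0. \tag{2}$$
Let $p_b(\cdot\mid x)$ be the density of its output $U_1$.

Given $x$, the bridge $U$ has density $h(x,U_1)$ with respect to Wiener measure. It therefore solves (2) with $b=b^*$, for a Brownian motion $B$ independent of $x$ (Föllmer, 1985).

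### 2.2 Score Matching Loss and the Operator $D$

Let $\|v\|_a^2=\mathbb E|v(x,U_a)|^2$, with inner product $\langle\cdot,\cdot\rangle_a$. Let $\mathcal H$ be the Hilbert space of drifts with $\|v\|_{\mathcal H}^2=\int_0^1\|v_a\|_a^2\,da$. Up to a term free of $b$, the denoising loss of one observation at level $a$ is
$$
\ell_a(b)=\mathbb E\Big[\tfrac12|b|^2-b\cdot\tfrac{y-U_a}{1-a}\,\Big|\,x,y\Big]
=\mathbb E\big[\tfrac12|b|^2-b\cdot y+a\operatorname{div}_ub\,\big|\,x,y\big], \tag{3}
$$
with $b$ evaluated at $(x,U_a)$. The second form follows by Gaussian integration by parts.

The residual $\zeta_a=(y-U_a)/(1-a)-b_a^*$ satisfies $\mathbb E[\zeta_a\mid x,U_a]=0$. For $f\in L^2(P)$, set
$$
D_af=\nabla_u\mathbb E[f\mid x,U_a=u],\qquad
D_a^*v=\mathbb E[v\cdot\zeta_a\mid x,y]=\mathbb E[v\cdot(y-b_a^*)-a\operatorname{div}_uv\mid x,y]. \tag{4}
$$
The last form applies when $v$ and its gradient grow polynomially. Expanding (3) gives
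$$\ell_a(b^*+v)-\ell_a(b^*)=\tfrac12\mathbb E[|v|^2\mid x,y]-D_a^*v, \tag{5}$$
which has mean $\frac12\|v\|_a^2$. By Lemma A.1, the map $Df=(D_af)_a$ satisfies $\|Df\|_{\mathcal H}^2=\mathbb E\operatorname{Var}(f\mid x)$. We write $D^*:\mathcal H\to L^2(P)$ for its adjoint.

### 2.3 Score Classes and the Untied Estimator

Let $\Omega$ be a compact convex polytope. A family of drifts $\{b_\omega:\omega\in\Omega\}$ is an **analytic class** if two conditions hold.

1. The map $(\omega,a,x,u)\mapsto b_{\omega,a}(x,u)$ is real-analytic on a neighborhood of $\Omega\times[0,1]\times\mathbb R^{d+m}$. Uniformly in $(\omega,a)$, it is bounded by $C(1+|x|+|u|)$, and each partial derivative grows at most polynomially in $(x,u)$.
2. There is a nonempty set $\Omega^*$ such that, for each $a\in(0,1]$, $b_{\omega,a}=b_a^*$ exactly when $\omega\in\Omega^*$.

The set $\Omega^*$ may have any dimension and may be singular.

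The class is **regular** if $\Omega^*$ is one interior point $\omega^*$ up to relabeling, and the columns of $\dot b_a=\partial_\omega b_{\omega^*,a}$ are linearly independent functions for each $a\in(0,1]$. Here relabelings are a finite group of affine maps that preserve $\Omega$ and $b_\omega$. For a regular class, let $\mathcal T_a$ be the span of these columns, and set
$$J_a=\mathbb E[\dot b_a^\top\dot b_a],\qquad \psi_a=D_a^*\dot b_a,\qquad V_a=J_a^{-1}\,\mathbb E[\psi_a\psi_a^\top]\,J_a^{-1}.$$

A **regular model** is a family $\{p_\vartheta:\vartheta\in\Theta\subset\mathbb R^q\}$ of positive conditional densities whose drifts $b^\vartheta$ form a regular class. Its likelihood score at $\vartheta^*$ is $g$, and its Fisher information is $I=\mathbb E[gg^\top]$. Estimates of $\vartheta$ are always relabeled to lie nearest $\vartheta^*$.

An analytic class **covers** the model if there is $c_0>0$ with the following property. For every $\omega'\in\Omega^*$ and $|c|\le c_0$, some $\omega''\in\Omega$ satisfies
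$$\partial_\omega b_{\omega'}\,(\omega''-\omega')=\partial_\vartheta b^{\vartheta^*}c. \tag{6}$$
In words, every exact representation of the true score can be moved in every direction of the model.

**Proposition 2.1 (Mixtures and networks).** *The following hold when $R$ is large enough.*

*(a) The model $\sum_{j\le k}\pi_j\mathcal N(\langle\theta_j,x\rangle,\sigma_j^2)$ with $\theta_j\in[-R,R]^d$, $\sigma_j^2\in[1/R,R]$ and $\pi_j\ge1/R$ is regular, provided the true weights are positive and the true pairs $(\theta_j^*,\sigma_j^*)$ are distinct. Model (1) is regular on $[-R,R]^{d+1}$.*

*(b) The $k$-component model is covered by the class of drifts of such mixtures with any fixed number $k'\ge k$ of components.*

*(c) Model (1) is covered by its own drifts. For every width $k'\geq1$, it is also covered by the networks*
$$b_\omega(x,u)=\sum_{j\le k'}\langle\alpha_j,x\rangle\tanh(\langle\theta_j,x\rangle u+\nu_j),\qquad\omega\in[-R,R]^{k'(2d+1)}.$$

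The **untied estimator** is any jointly measurable choice of
$$\hat\omega_a\in\operatorname*{arg\,min}_{\omega\in\Omega}\mathbb P_n\ell_a(b_\omega),\qquad \hat b_a=b_{\hat\omega_a,a}.$$
It minimizes every positively weighted integral of these losses over paths $a\mapsto\omega_a$, so the weighting plays no role. In general $\hat b$ is not the drift $\nabla_u\log h_a$ of any data law.

### 2.4 Notation

We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $e=\hat b-b^*$. The generated density is $\hat p=p_{\hat b}$. The generated laws with fresh and with observed covariates are
$$\hat P=P_X\otimes\hat p,\qquad \mathbb S_n=\frac1n\sum_{i\le n}\delta_{x_i}\otimes\hat p(\cdot\mid x_i).$$
An *envelope* is a bound of the form $C(1+|x|+|y|+|u|)^C$. Constants $c,C$ may change from line to line.

## 3 Statistical Guarantees for Untied Score Matching: Efficiency of the Generated Law

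We first linearize the sampler. The remainder is bounded by the squared score error, with no smoothness or isoperimetric constant.

**Proposition 3.1 (Sampling is the adjoint of training).** *Let $b=b^*+v$ be a measurable drift bounded by $C(1+|x|+|u|)$. Then $\mathsf{KL}(P\,\|\,P_X\otimes p_b)\le\frac12\|v\|_{\mathcal H}^2$, and*
$$\mathbb E\Big[\,\Big|\frac{p_b}{p^*}-1-D^*v\Big|\ \Big|\ x\Big]\le\int_0^1\mathbb E[|v_a|^2\mid x]\,da .$$

The first assertion is the usual Girsanov bound. In the second, the derivative $D^*$ of the sampler is the operator that also gives the training gradient in (5).

To measure the information in the generated law, we fit the model to it:
$$\tilde\vartheta_n\in\operatorname*{arg\,max}_{\vartheta\in\Theta}\mathbb S_n\log p_\vartheta,\qquad \hat\vartheta_n^{\mathsf{MLE}}\in\operatorname*{arg\,max}_{\vartheta\in\Theta}\mathbb P_n\log p_\vartheta .$$

> **Main Theorem 3.2 (Efficiency of untied diffusion models).** *Fit the untied estimator in any analytic class that covers a regular model. Then $\mathsf{KL}(P\|\hat P)=O_P(n^{-1+\epsilon})$ for every $\epsilon>0$, and*
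> $$\mathbb S_ng=\mathbb P_ng+o_P(n^{-1/2}). \tag{7}$$
> *Moreover,*
> $$\tilde\vartheta_n-\hat\vartheta_n^{\mathsf{MLE}}=o_P(n^{-1/2}),\qquad \sqrt n(\tilde\vartheta_n-\vartheta^*)\xrightarrow{\mathsf d}\mathcal N(0,I^{-1}).$$
> *The same holds when $\mathbb S_n$ is replaced by the empirical law of $L_n\to\infty$ independent generated responses per observed covariate.*

**Proof sketch.**

**Step 1. Stationarity at each level.** A Łojasiewicz inequality places $\hat\omega_a$ near $\Omega^*$, except on a negligible interval of small $a$. Condition (6) then makes the empirical loss almost stationary in the directions $D_ag$. This gives $\langle e_a,D_ag\rangle_a\approx\mathbb P_nD_a^*D_ag$.

**Step 2. Passage through the sampler.** By Proposition 3.1, the left side integrates to the generated mean of $g$. The right side integrates to $\mathbb P_ng$, because $D^*Dg=g$.

**Step 3. Refitting.** A Taylor expansion converts (7) into the statement about $\tilde\vartheta_n$. Appendix B gives the full proof.

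**Remark (EM on generated data).** In model (1), with $\mu=\langle\theta^*,x\rangle$, the score is
$$g=\big(xy\tanh(\mu y+\nu^*)-x\mu,\ \tanh(\mu y+\nu^*)-\tanh\nu^*\big).$$
Equation (7) thus says that both empirical EM operators at $\vartheta^*$ change by $o_P(n^{-1/2})$ when real responses are replaced by generated ones. This holds for a wide network whose weights need not converge.

## 4 Limit Law of the Generated Distribution: Spectral Decomposition and Kullback–Leibler Asymptotics

For a regular class we can describe the generated law in every direction. Let $\Pi$ be the orthogonal projection of $\mathcal H$ that projects onto $\mathcal T_a$ at each level, and let
$$A=D^*\Pi D .$$

> **Main Theorem 4.1 (Limit law of the sampler).** *For a regular class, $A$ is self-adjoint, $0\preceq A\preceq\mathrm{Id}$, and*
> $$\operatorname{tr}A=\int_0^1\operatorname{tr}(J_aV_a)\,da<\infty .$$
> *Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\varphi_j$. Let $Z_j$ be independent standard Gaussians.*
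>
> *(a) In $L^1(P)$,*
> $$\hat p/p^*=1+\sum_j\lambda_j(\mathbb P_n\varphi_j)\varphi_j+o_P(n^{-1/2}).$$
> *(b) For every $f$ with an envelope, $\sqrt n(\hat Pf-Pf)\xrightarrow{\mathsf d}\mathcal N(0,\|Af\|_2^2)$, and $\|Af\|_2^2\le\mathbb E\operatorname{Var}(f\mid x)$.*
>
> *(c) The divergence and its Girsanov bound satisfy*
> $$2n\,\mathsf{KL}(P\|\hat P)\xrightarrow{\mathsf d}\sum_j\lambda_j^2Z_j^2,\qquad n\|e\|_{\mathcal H}^2\xrightarrow{\mathsf d}\sum_j\lambda_jZ_j^2 .$$
> *(d) If the class covers a regular model, then $Ag=g$ and $\lambda_1=\cdots=\lambda_q=1$.*
>
> *(e) For fixed $a\in(0,1)$, after relabeling, $\sqrt n(\hat\omega_a-\omega^*)\xrightarrow{\mathsf d}\mathcal N(0,V_a)$.*

**Proof sketch.** The matrix $J_a$ may degenerate as $a\to0$, but only polynomially. This allows a linear expansion of $\hat\omega_a$ that is uniform down to a small negative power of $n$. The remaining levels contribute $o_P(n^{-1})$ to $\|e\|_{\mathcal H}^2$. Hence $\sqrt n\,e$ obeys a central limit theorem in $\mathcal H$, which Proposition 3.1 carries through the sampler. Appendix C gives the full proof.

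**Remark (Why blind levels are tolerated).** Suppose the class is the model's own. Then $I=\int J_a\,da$ and $g=\int\psi_a\,da$. The efficient influence function is therefore
$$I^{-1}g=I^{-1}\int_0^1J_a\,(J_a^{-1}\psi_a)\,da .$$
This is the information-weighted average of the fixed-level influence functions $J_a^{-1}\psi_a$. The reverse SDE forms that average without being given the weights $J_a$.

Part (b) has a similar meaning for arbitrary statistics. However separated the modes are, no generated probability has a larger asymptotic variance than the corresponding empirical frequency.

## 5 Score Matching Blindness and the Choice of Sampler

### 5.1 The Cost of Blindness at High SNR

For an estimated law $Q_n$, let $\mathcal R(Q_n)$ be the mean of the limit distribution of $2n\,\mathsf{KL}(P\|Q_n)$. It counts effective degrees of freedom.

> **Main Theorem 5.1 (Sharp cost of blindness).** *Consider model (1), fitted in its own class, with $x\sim\mathcal N(0,I_d)$ and $\eta=|\theta^*|$. Fix $\nu^*$ and $a\in(0,1)$. For all $d\ge1$ and $\eta\ge\eta_0$,*
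> $$\mathcal R(P_{\hat\omega_a})\asymp d+\eta,\qquad \mathcal R(\hat P)\asymp d+\log\eta,\qquad \mathcal R(P_{\tilde\vartheta_n})=d+1 .$$
> *The asymptotic variance of the level-$a$ estimate of $\nu^*$ is of order $\eta$. That of the refitted estimate tends to $\cosh^2\nu^*$ as $\eta\to\infty$. The constants and $\eta_0$ depend only on $\nu^*$ and $a$.*

**Proof sketch.** At level $a$, only covariates with $|\langle\theta^*,x\rangle|\lesssim a^{-1/2}$ leave the component label in doubt. For fixed $a$ these are a fraction of order $1/\eta$ of the sample, which explains the factor $\eta$. In the sampler, the same covariates are the ones whose labels are being decided at level $a$. The sampler therefore behaves as if it estimated one mixing weight for each dyadic band of $|\langle\theta^*,x\rangle|$. There are about $\log_2\eta$ bands. Appendix D proves the matching upper and lower bounds.

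### 5.2 Other Samplers

The standard samplers form a family indexed by $\gamma\ge0$:
$$dY_a=\Big[-\frac{\gamma}{2a}Y_a+\frac{1+\gamma}{2\sqrt a}\,b_a(x,\sqrt a\,Y_a)\Big]da+\sqrt{\gamma/a}\,dB_a .$$
Each starts from $\mathcal N(0,I_m)$ at a level tending to zero, and each is exact when $b=b^*$. The case $\gamma=1$ is (2), and $\gamma=0$ is the probability flow ODE.

**Proposition 5.2 (Only the time reversal is always efficient).** *Consider the regular model $\mathcal N(\vartheta,1+\vartheta)$, $|\vartheta|\le\frac12$, with $\vartheta^*=0$. Fit the untied estimator in its own class, sample with parameter $\gamma$, and refit. The asymptotic variance is $I^{-1}\{1+2(c_\gamma-1)^2\}$, where $c_\gamma$ is strictly decreasing in $\gamma$ and $c_1=1$.*

## 6 Conclusions

Tied parameters and the likelihood weighting are not needed for a diffusion model to be efficient. The reverse SDE combines separate fixed-level fits with the optimal weights, even in singular score classes. For regular classes, the cost of untying lies outside the model's tangent space and equals $\sum_{j>q}\lambda_j^2$ degrees of freedom. In symmetric MLR it grows logarithmically with the signal strength.

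These results are asymptotic in $n$ with the model fixed. They concern exact minimizers over compact sets, exact averaging over the diffusion noise, and continuous-time sampling. We have not analyzed optimization or discretization error.

# Appendices

Appendix A proves the auxiliary results and Propositions 2.1 and 3.1. Appendices B, C and D prove the remaining results of Sections 3, 4 and 5.

## A Auxiliary Identities and Bounds

By Gronwall's inequality, a solution of (2) with $|b|\le C(1+|x|+|u|)$ satisfies $\mathbb E[\sup_a|U_a|^r\mid x]\le C_r(1+|x|)^r$ for every $r$. Thus the conditional moments of an envelope are polynomially bounded in $x$, uniformly over the true law and all generated laws.

Since $(y-U_a)/(1-a)=y-\sqrt{a/(1-a)}\,\xi$, we have $\|\zeta_a\|_r\le C_r(1-a)^{-1/2}$. We also use Hölder's inequality in the form
$$\big\||v|K\big\|_2\le\|v\|_a^{1-\epsilon}\,\big\||v|^\epsilon K\big\|_{2/\epsilon},\qquad 0<\epsilon<1. \tag{8}$$
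Write $M(v)=\int_0^1v_a(x,U_a)\cdot dB_a$.

**Lemma A.1 (Representation).** *For $f\in L^2(P)$ and $v\in\mathcal H$,*
$$D_af=\mathbb E[f\zeta_a\mid x,U_a],\qquad f-\mathbb E[f\mid x]=M(Df),\qquad D^*v=\mathbb E[M(v)\mid x,y].$$
*If $\int\|D_a^*v_a\|_2\,da<\infty$, then $D^*v=\int D_a^*v_a\,da$.*

*Proof.* For $0<a<1$,
$$f_a(x,u):=\mathbb E[f\mid x,U_a=u]=\frac{\mathbb E_\xi\,(fh)(x,u+\sqrt{1-a}\,\xi)}{h_a(x,u)}.$$
This function is smooth in $(a,u)$. Differentiating the Gaussian kernel gives the first identity.

The process $f_a(x,U_a)$ is an $L^2$-bounded martingale. It tends to $f$ as $a\uparrow1$, and to $\mathbb E[f\mid x]$ as $a\downarrow0$ by Blumenthal's zero-one law. Itô's formula gives the second identity. The Itô isometry then gives $\|Df\|_{\mathcal H}^2=\mathbb E\operatorname{Var}(f\mid x)$ and $\mathbb E[fM(v)]=\langle Df,v\rangle_{\mathcal H}$. The latter is the third identity.

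Finally, the first identity implies
$$\mathbb E[f\,D_a^*v_a]=\langle D_af,v_a\rangle_a \tag{9}$$
when $f$ is bounded or $v_a$ has an envelope. Integrating (9) over $a$ for bounded $f$ proves the last claim. ∎

**Proof of Proposition 3.1.** Girsanov's theorem applies to drifts of linear growth. Given $x$, the path law with drift $b$ therefore has density $Z=\exp(M(v)-Q/2)$ relative to the true path law, where $Q=\int|v_a|^2da$. Hence $p_b/p^*=\mathbb E[Z\mid x,y]$.

Let $\Phi(z)=z-1-\log z\ge0$. Then
$$Z-1-M(v)=\Phi(Z)-Q/2,\qquad \mathbb E[\Phi(Z)\mid x]=\mathbb E[Q\mid x]/2 .$$
So $\mathbb E[\,|Z-1-M(v)|\mid x]\le\mathbb E[Q\mid x]$. Conditioning on $(x,y)$ and using Lemma A.1 proves the expansion. Jensen's inequality gives $\mathsf{KL}=\mathbb E\,\Phi(p_b/p^*)\le\mathbb E\,\Phi(Z)=\frac12\|v\|_{\mathcal H}^2$. ∎

**Lemma A.2 (Likelihood bridge).** *In a regular model,*
$$\log(p_\vartheta/p^*)=-\int_0^1\{\ell_a(b^\vartheta)-\ell_a(b^*)\}\,da .$$
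*This function and each of its $\vartheta$-derivatives have envelopes. Moreover, $D_ag=\partial_\vartheta b_a^{\vartheta^*}$, $g=\int\psi_a\,da$ and $I=\int J_a\,da\succ0$. The function $\mathsf{KL}(P\|P_\vartheta)$ vanishes only at relabelings of $\vartheta^*$, and its Hessian at $\vartheta^*$ is $I$.*

The first identity is the infinite-horizon form of the bridge used by Chewi et al. (2025) and Luo and Hashemi (2026).

*Proof.* The true path law and the model's path law are mixtures of the same Brownian bridges. Their density ratio is therefore $p_\vartheta/p^*$. With $v=b^\vartheta-b^*$, this gives
$$\log(p_\vartheta/p^*)=M(v)-\tfrac12\textstyle\int|v_a|^2da .$$
Conditioning on $(x,y)$ and using (5) proves the bridge. The envelopes come from the second form in (3), and differentiating the bridge gives $g=\int\psi_a\,da$.

Differentiating the last display in $L^2$ gives $g=M(\partial_\vartheta b^{\vartheta^*})$. By uniqueness of Itô integrands and continuity in $a$, we get $D_ag=\partial_\vartheta b_a^{\vartheta^*}$ for $0<a<1$, and so $I=\int J_a\,da$. Taking expectations in the display gives $\mathsf{KL}(P\|P_\vartheta)=\frac12\|v\|_{\mathcal H}^2$, which proves the rest. ∎

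**Lemma A.3 (Uniform deviations).** *Let $\tau$ range over a compact subset of a Euclidean space. Suppose $|F_\tau|\le G$ and $|F_\tau-F_{\tau'}|\le G|\tau-\tau'|^{1/2}$ for an envelope $G$. For every $\epsilon>0$, with probability tending to one,*
$$|\mathbb G_nF_\tau|\le n^\epsilon(\|F_\tau\|_2+n^{-1/2})\quad\text{for all }\tau .$$

*Proof.* For $r\ge2$, Rosenthal's inequality bounds the $r$-th absolute moment of $\mathbb G_nF_\tau$ by
$$C_r(\|F_\tau\|_2^r+n^{1-r/2})\le C_r\,n\,(\|F_\tau\|_2+n^{-1/2})^r.$$
Take $r$ large. Markov's inequality and a union bound give the claim, with $n^{\epsilon/2}$ in place of $n^\epsilon$, on an $n^{-2}$-net of polynomial size. Moving to the nearest net point changes $\mathbb G_nF_\tau$ by at most $n^{-1/2}(\mathbb P_nG+PG)$, and changes $\|F_\tau\|_2$ by at most $C/n$. ∎

We apply this lemma to finitely many families indexed by $a$ and by points of $\Omega$ or $\Theta$. Each is a conditional expectation, given $(x,y)$ or given $x$, of a smooth expression in drifts and their derivatives. The hypotheses hold by the last forms in (3) and (4), because $\sqrt{a(1-a)}$ is $\frac12$-Hölder.

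**Lemma A.4 (Polynomial identifiability).** *For an analytic class there are $c>0$ and $N\ge1$ such that*
$$\|b_\omega-b^*\|_a^2\ge c\,\{a\operatorname{dist}(\omega,\Omega^*)\}^N\qquad(\omega\in\Omega,\ 0<a\le1).$$
*For a regular class, also $J_a\succeq ca^N\,\mathrm{Id}$.*

*Proof.* Choose $R$ with $P_X(|x|\le R)>0$. For $|x|\le R$, the variable $w=U_a/\sqrt a$ has a uniformly bounded conditional second moment. Some fixed ball $|w|\le R'$ therefore has conditional probability at least $\frac12$. The log-density of $w$ has gradient $-w+\sqrt a\,b_a^*$, which is uniformly bounded on that ball. So the density is bounded below there, and
$$\|v\|_a^2\ge c\int_{|x|\le R}\int_{|w|\le R'}|v(x,\sqrt a\,w)|^2\,dw\,dP_X .$$

For $v=b_{\omega,a}-b_a^*$, the double integral is an analytic function $F$ of $(\sqrt a,\omega)$ near $[0,1]\times\Omega$. An analytic function that vanishes on a set of positive Lebesgue measure vanishes identically. Hence $F=0$ forces $a=0$ or $\omega\in\Omega^*$.

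We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). It states that if $F$ and $G$ are continuous subanalytic functions on a compact subanalytic set and $\{F=0\}\subset\{G=0\}$, then $|F|\ge c|G|^N$ for some $c,N$. Take $G=\sqrt a\operatorname{dist}(\omega,\Omega^*)$. This is subanalytic because $\Omega^*$ is the zero set of $F(1,\cdot)$ in $\Omega$. Since $\sqrt a\ge a$, the first bound follows.

For the second, form the Gram matrix of $\dot b_a$ using the same double integral. It is bounded, and its determinant is analytic in $\sqrt a$ and positive for $a>0$. Its least eigenvalue is therefore at least a constant times a power of $a$. ∎

From now on, fix
$$\rho=\frac1{8N},\qquad 0<\epsilon\le\frac{\rho}{20N},\qquad \delta_n=n^{-4\epsilon}.$$
In the rest of Appendices A–C, bounds on random quantities hold uniformly in $a$ on an event whose probability tends to one.

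**Lemma A.5 (Preliminary rates).** *For an analytic class,*
$$\|e_a\|_a^2\le Cn^{-1/4},\qquad \|e_a\|_a^2\le Cn^{-1+3\epsilon}(1-a)^{-1/(1+\epsilon)}. \tag{10}$$
*Also $\operatorname{dist}(\hat\omega_a,\Omega^*)\le Cn^{-\rho}$ for $a\ge\delta_n$. The function $\mathcal E(x)=\int\mathbb E[|e_a|^2\mid x]\,da$ satisfies $P\mathcal E+\mathbb P_n\mathcal E\le Cn^{-1+4\epsilon}$.*

*Proof.* Let $v=b_\omega-b^*$ and $F=\ell_a(b_\omega)-\ell_a(b^*)$. Then $PF=\frac12\|v\|_a^2$. By (3), $\|F\|_2\le C$. By (5) and (8), $\|F\|_2\le C(1-a)^{-1/2}\|v\|_a^{1-\epsilon}$.

At $\omega=\hat\omega_a$ we have $\mathbb P_nF\le0$, so Lemma A.3 gives
$$\tfrac12\|e_a\|_a^2\le n^{-1/2+\epsilon}(\|F\|_2+n^{-1/2}).$$
Substituting the two bounds on $\|F\|_2$ proves (10), because $(1-2\epsilon)/(1+\epsilon)\ge1-3\epsilon$. For $a\ge\delta_n$, Lemma A.4 then bounds the distance by $Cn^{4\epsilon-1/(4N)}\le Cn^{-\rho}$.

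Finally, (8) and Lemma A.3 give
$$\mathbb P_n\mathbb E[|e_a|^2\mid x]\le\|e_a\|_a^2+Cn^{-1/2+\epsilon}(\|e_a\|_a^{1-\epsilon}+n^{-1/2}).$$
Integrating over $a$ with (10) proves the last claim. ∎

**Lemma A.6 (Unbounded statistics).** *If $f$ has an envelope, then*
$$\Big|\int f\,(\hat p-p^*)(y\mid x)\,dy-\int_0^1\mathbb E[D_af\cdot e_a\mid x]\,da\Big|\le n^{1/4}\mathcal E(x)+\frac{C(1+|x|)^C}{n},$$
*where $C$ depends on $f$ only through its envelope.*

*Proof.* By the conditional Itô isometry, the left side equals $|\mathbb E[f(\hat p/p^*-1-D^*e)\mid x]|$. Truncate $f$ at $\pm n^{1/4}$. Proposition 3.1 bounds the contribution of the truncated part by $n^{1/4}\mathcal E(x)$.

The remainder of $f$ is at most $|f|^5/n$ in absolute value. Its contribution is controlled by the moment bounds under $p^*$ and $\hat p$, and by Cauchy–Schwarz with $\mathbb E[(D^*e)^2\mid x]\le\mathcal E(x)\le C(1+|x|)^2$. ∎

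**Proof of Proposition 2.1.** Put $\mu_j=\langle\theta_j,x\rangle$ and $\varsigma_j=1+a(\sigma_j^2-1)\ge1/R$. Given $x$, the law of $U_a$ is $\sum_j\pi_j\mathcal N(a\mu_j,a\varsigma_j)$, so
$$h_a=\sum_j\pi_j\varsigma_j^{-1/2}\exp\Big\{\frac{(\sigma_j^2-1)u^2+2\mu_ju-a\mu_j^2}{2\varsigma_j}\Big\}.$$
The drift is a convex combination of the affine functions $\{(\sigma_j^2-1)u+\mu_j\}/\varsigma_j$, and its coefficients are a softmax of quadratics. This gives analyticity and the growth bounds.

We use the following standard fact. If $\sum_jQ_jN_j\equiv0$ for polynomials $Q_j$ and distinct Gaussian densities $N_j$, then every $Q_j$ is zero. To see it, compare the terms as $u\to+\infty$.

Equality of drifts at a level $a>0$ implies equality of the laws of $U_a$. Choose $x$ so that distinct pairs $(\theta,\sigma)$ among the fitted and true components give distinct Gaussians. By the fact, every fitted component equals a true one, and the weights in the group $S_i$ matched to component $i$ sum to $\pi_i^*$. This describes $\Omega^*$ independently of $a$. For $k'=k$ it is one point up to relabeling.

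Now let $k'=k$ and $\dot b_ac=0$. The derivative of $\log h_a$ along $c$ is then constant in $u$, and normalization makes it zero. The derivative of the mixture density has the form $\sum_jQ_jN_j$ with $\deg Q_j\le2$, so each $Q_j$ vanishes for almost every $x$. The quadratic, linear and constant coefficients show in turn that the variance, regression and weight coordinates of $c$ vanish. Model (1) is an immersed submodel, so the same argument applies to it. This proves (a).

For (b), let $\omega''$ give each component in $S_i$ the regression vector and variance of component $i$ of $\vartheta^*+c$. Divide that component's weight equally within $S_i$. Then $\omega''\in\Omega$ for large $R$ and small $c_0$. Differentiating $h_a$ gives (6).

For (c), the drift of model (1) is $\langle\theta,x\rangle\tanh(\langle\theta,x\rangle u+\nu)$. A regular model covers itself, with $\omega''=\vartheta^*+c$ up to relabeling. The networks form an analytic class, since neither they nor $b^*$ depend on $a$.

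Let $\omega'\in\Omega^*$, and let $S$ be the set of units with $(\theta_j,\nu_j)=\iota_j(\theta^*,\nu^*)$ for a sign $\iota_j$. Sussmann (1992) showed that the constant function and the functions $\tanh(\mu_ju+\nu_j)$ are linearly independent when all $\mu_j\ne0$ and the pairs $(\mu_j,\nu_j)$ are distinct up to sign. Applying this at almost every $x$ gives $\sum_{j\in S}\iota_j\alpha_j=\theta^*$. For $c=(c_\theta,c_\nu)$ and $j\in S$, set
$$(\theta_j'',\nu_j'')=\iota_j(\theta^*+c_\theta,\ \nu^*+c_\nu),\qquad\alpha_j''=\iota_j(\theta^*+c_\theta)/|S|,$$
and leave the other units unchanged. Then $\omega''\in\Omega$ for small $c_0$, and differentiation gives (6). ∎

## B Proof of Efficiency for Untied Score Matching

**Proof of Main Theorem 3.2.** The bound on the divergence follows from Proposition 3.1 and Lemma A.5, since $\epsilon$ can be taken arbitrarily small.

**Step 1. Stationarity at each level.** By (5), the derivative of the empirical loss at $\hat b_a$ in a direction $w$ is
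$$\Gamma_a(w)=\mathbb P_nF_w,\qquad F_w=\mathbb E[e_a\cdot w\mid x,y]-D_a^*w,\qquad PF_w=\langle e_a,w\rangle_a .$$
Fix $|c|=c_0$, and put $f=c^\top g$ and $w^*_a=D_af$. By Lemma A.2, $w^*$ is the right side of (6).

Let $a\ge\delta_n$. Take $\omega'\in\Omega^*$ nearest to $\hat\omega_a$, and take $\omega''$ from (6). Since $\Omega$ is convex and $\hat\omega_a$ is a minimizer,
$$\Gamma_a(w)\ge0\qquad\text{for }w=\partial_\omega b_{\hat\omega_a,a}\,(\omega''-\hat\omega_a).$$

By Lemma A.5, the difference $\Delta=w-w_a^*$ and its $u$-derivatives are bounded by $n^{-\rho}$ times an envelope. Hence $\|\Delta\|_a+\|F_\Delta\|_2\le Cn^{-\rho}$. Apply Lemma A.3 to the family indexed by $(a,\hat\omega_a,\omega',\omega'')\in[0,1]\times\Omega^3$. Together with (10), it gives
$$|\Gamma_a(\Delta)|\le Cn^{-\rho}\|e_a\|_a+Cn^{-1/2+\epsilon-\rho}\le Cn^{-1/2+2\epsilon-\rho}(1-a)^{-1/2}.$$
Thus $\Gamma_a(w_a^*)$ is at least the negative of this bound. Replacing $c$ by $-c$ shows that the same bound holds for $|\Gamma_a(w^*_a)|$.

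For $a<\delta_n$, Lemma A.3 and (10) give
$$|\Gamma_a(w_a^*)|\le C\|e_a\|_a+Cn^{-1/2+\epsilon}\le Cn^{-1/2+2\epsilon}.$$
This range has length $n^{-4\epsilon}$. Therefore $\int_0^1|\Gamma_a(w_a^*)|\,da=o_P(n^{-1/2})$.

Since $\int D_a^*w_a^*\,da=f$ by Lemma A.2, we conclude that
$$\int_0^1\mathbb P_n\mathbb E[e_a\cdot w_a^*\mid x,y]\,da=\mathbb P_nf+o_P(n^{-1/2}). \tag{11}$$

**Step 2. Passage through the sampler.** The function $\mathbb E[e_a\cdot w_a^*\mid x,y]-\mathbb E[e_a\cdot w_a^*\mid x]$ has mean zero. By (8) and (10), its $L^2$ norm is at most $C\|e_a\|_a^{1/2}\le Cn^{-1/16}$. Its empirical mean is therefore uniformly $o_P(n^{-1/2})$, by Lemma A.3. So (11) also holds with conditioning on $x$ alone.

Now average Lemma A.6 over $x_1,\dots,x_n$. We have $\mathbb E[f\mid x]=0$, and $n^{1/4}\mathbb P_n\mathcal E=o_P(n^{-1/2})$ by Lemma A.5. Hence $\mathbb S_nf=\mathbb P_nf+o_P(n^{-1/2})$. Letting $c$ run through the coordinate directions proves (7).

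**Step 3. Refitting.** Let $F_\vartheta$ be $\log(p_\vartheta/p^*)$ or one of its first or second $\vartheta$-derivatives. Cauchy–Schwarz and the Itô isometry give
$$\Big|\int\mathbb E[D_aF_\vartheta\cdot e_a\mid x]\,da\Big|\le C(1+|x|)^C\,\mathcal E(x)^{1/2}.$$
Combine this with Lemmas A.5 and A.6, and apply Lemma A.3 to $\mathbb E[F_\vartheta\mid x]$. We obtain
$$\sup_{\vartheta\in\Theta}|\mathbb S_nF_\vartheta-PF_\vartheta|=o_P(1).$$

By Lemma A.2 and compactness, $\tilde\vartheta_n$ is consistent. Expanding its first-order condition about $\vartheta^*$ gives
$$\mathbb S_ng=\{I+o_P(1)\}(\tilde\vartheta_n-\vartheta^*).$$
The same argument gives $\mathbb P_ng=\{I+o_P(1)\}(\hat\vartheta_n^{\mathsf{MLE}}-\vartheta^*)$. Equation (7) and the central limit theorem prove both conclusions.

Finally, let $\mathbb S_n'$ be the empirical law of $L_n$ generated responses per covariate. If $F$ has an envelope, then given the training sample, $(\mathbb S_n'-\mathbb S_n)F$ has mean zero and variance $O_P(1/(nL_n))$. So (7) persists. The uniform convergence also persists, since $F_\vartheta$ is Lipschitz in $\vartheta$ with an envelope as its constant. ∎

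## C Proof of the Limit Law

**Lemma C.1 (Second-order expansion of the divergence).** *Let $b_n=b^*+v_n$ be deterministic drifts as in Proposition 3.1, with $\sqrt n\,v_n\to w$ in $\mathcal H$. Then $2n\,\mathsf{KL}(P\|P_X\otimes p_{b_n})\to\|D^*w\|_2^2$. The same holds along subsequences.*

*Proof.* Let $Z_n$ and $\Phi$ be as in the proof of Proposition 3.1, and put $r_n=p_{b_n}/p^*$. In probability, $\sqrt n\log Z_n\to M(w)$, so $n\Phi(Z_n)\to\frac12M(w)^2$. These variables are nonnegative, and their means $\frac n2\|v_n\|_{\mathcal H}^2$ converge to the mean of the limit. By Scheffé's lemma they are uniformly integrable.

Jensen's inequality gives $0\le\Phi(r_n)\le\mathbb E[\Phi(Z_n)\mid x,y]$, so $n\Phi(r_n)$ is uniformly integrable too. By Proposition 3.1, $\sqrt n(r_n-1)\to D^*w$ in $L^1$. Thus $n\Phi(r_n)\to\frac12(D^*w)^2$ in probability, and hence in $L^1$. Its mean is $n$ times the divergence. ∎

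**Proof of Main Theorem 4.1.** The bounds $0\preceq A\preceq\mathrm{Id}$ hold because $D$ is a contraction and $\Pi$ is an orthogonal projection.

**Step 1. The influence function is square-integrable.** Let $v\in\mathcal T_a$ with $\|v\|_a=1$. By Lemma A.4, $|v|$ is at most $a^{-N/2}$ times an envelope. Use (8) with $1/(2N)$ in place of $\epsilon$. For any $K$ whose moments are bounded uniformly in $a$, this gives
$$\mathbb E[|v|^2K^2]\le Ca^{-1/2}. \tag{12}$$

For an orthonormal basis $(v_{a,j})_j$ of $\mathcal T_a$,
$$\operatorname{tr}(J_aV_a)=\sum_j\|D_a^*v_{a,j}\|_2^2 . \tag{13}$$
For $a\le\frac12$ this is at most $Ca^{-1/2}$, by (12) with $K=|\zeta_a|$. For $a\ge\frac12$ it is bounded, by Lemma A.4 and the last form in (4).

Consequently $\chi(x,y)=(\dot b_aJ_a^{-1}\psi_a(x,y))_a$ is a centered random element of $\mathcal H$, with
$$P\|\chi\|_{\mathcal H}^2=\int_0^1\operatorname{tr}(J_aV_a)\,da<\infty .$$
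For $v\in\mathcal H$, Lemma A.1 gives
$$\langle v,\chi\rangle_{\mathcal H}=\int_0^1D_a^*(\Pi v)_a\,da=D^*\Pi v. \tag{14}$$
The integral converges in $L^2(P)$ by (13) and Cauchy–Schwarz. The covariance operator of $\chi$ is therefore $\Pi DD^*\Pi$. It has the same positive eigenvalues as $A$, which proves the trace formula.

**Step 2. Uniform linear expansion.** Let $a\ge\delta_n$, and relabel $\hat\omega_a$ to lie nearest $\omega^*$. By Lemma A.5 it is an interior point within $Cn^{-\rho}$ of $\omega^*$. Its first-order condition reads
$$\bar H_a(\hat\omega_a-\omega^*)=\mathbb P_n\psi_a,$$
where $\bar H_a$ is the empirical Hessian averaged along the segment between the two points. Lemmas A.3 and A.4 give
$$\|\bar H_a-J_a\|\le Cn^{-\rho},\qquad\|J_a^{-1}\|\le Cn^{4N\epsilon},\qquad|\mathbb P_n\psi_a|\le Cn^{-1/2+\epsilon}.$$
Hence
$$|\hat\omega_a-\omega^*-J_a^{-1}\mathbb P_n\psi_a|\le Cn^{-1/2+(8N+1)\epsilon-\rho}\le Cn^{-1/2-\rho/2}.$$
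This proves (e). It also shows that $|\hat\omega_a-\omega^*|^2=o(n^{-1/2})$. Taylor's formula then gives $\|\sqrt n\,e_a-\mathbb G_n\chi_a\|_a\to0$ uniformly over $a\ge\delta_n$.

On the remaining levels, (10) gives $n\int_0^{\delta_n}\|e_a\|_a^2\,da\le Cn^{-\epsilon}$. Also $\int_0^{\delta_n}\|\mathbb G_n\chi_a\|_a^2\,da$ has mean at most $C\delta_n^{1/2}$. Therefore
$$\|\sqrt n\,e-\mathbb G_n\chi\|_{\mathcal H}=o_P(1). \tag{15}$$
By the central limit theorem in a separable Hilbert space, $\sqrt n\,e$ converges in law to a centered Gaussian element $\Xi$ with covariance $\Pi DD^*\Pi$.

**Step 3. Passage through the sampler.** By (14), $\langle f,D^*\mathbb G_n\chi\rangle=\mathbb G_nAf$ almost surely for each $f\in L^2(P)$. Expanding in an eigenbasis of $A$ gives
$$D^*\mathbb G_n\chi=\sum_j\lambda_j(\mathbb G_n\varphi_j)\varphi_j .$$
Proposition 3.1 and (15) now prove (a).

Integrating Lemma A.6 against $P_X$ gives $\sqrt n(\hat Pf-Pf)=\mathbb G_nAf+o_P(1)$. The function $Af$ is centered and $\|Af\|_2\le\|Df\|_{\mathcal H}$, so (b) follows.

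Lemma C.1 and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) give $2n\,\mathsf{KL}(P\|\hat P)\xrightarrow{\mathsf d}\|D^*\Xi\|_2^2$. The Gaussian element $D^*\Xi$ has covariance $A^2$. Together with $n\|e\|_{\mathcal H}^2\xrightarrow{\mathsf d}\|\Xi\|_{\mathcal H}^2$, this proves (c).

For (d), condition (6) and Lemma A.2 give $\Pi Dg=Dg$. Hence $Ag=D^*Dg=g$. ∎

## D Proofs for Score Matching Blindness and the Choice of Sampler

**Proof of Main Theorem 5.1.** Main Theorems 3.2 and 4.1 and Lemma A.2 give
$$\mathcal R(P_{\hat\omega_a})=\operatorname{tr}(IV_a),\qquad\mathcal R(\hat P)=\operatorname{tr}A^2,\qquad\mathcal R(P_{\tilde\vartheta_n})=d+1 .$$
These quantities are rotation invariant. So take $\theta^*$ along the first axis, with $\eta\ge2$. In this proof $x_j$ denotes a coordinate of $x$, and the level $a$ varies until Step 4.

Write $\mu=\eta x_1$ and $\kappa=\sqrt a\,\eta$. With $s=\pm1$ the component label, we have $U_a=as\mu+W_a$ and $y=s\mu+W_1$, for a Brownian motion $W$ independent of $(x,s)$. Put $T=\mu U_a+\nu^*$. The law of $(x,s,T)$ depends on $(a,\eta)$ only through $\kappa$. The tangent vectors are
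$$\partial_\nu b=\mu K_0(T),\qquad\partial_{\theta_j}b=x_jK_1(T),$$
where $K_0(T)=\operatorname{sech}^2T$ and $K_1(T)=\tanh T+(T-\nu^*)\operatorname{sech}^2T$.

**Step 1. Basic estimates.** Let $\Lambda=\min(1,e^{-sT})$. For $r\ge1$,
$$\mathbb E[\Lambda^r\mid x]\le\mathbb E[e^{-sT}\mid x]=e^{-\kappa^2x_1^2/2}\operatorname{sech}\nu^* .$$
Each of $|K_0|$, $|K_0'|$, $|K_1'|$, $|K_1-s|$ and $|\tanh T-s|$ is at most $C\Lambda$. Also $\mathbb E[x_1^{2i}e^{-\kappa^2x_1^2/4}]\le C\kappa^{-2i-1}$ for $i=0,1,2$.

Consider the basis $x_1K_1,\dots,x_dK_1,\kappa^{3/2}x_1K_0$ of $\mathcal T_a$. Its Gram matrix consists of one $2\times2$ block, formed by the first and last vectors, and $d-1$ equal diagonal entries. It is continuous in $\kappa$, and positive definite by Proposition 2.1. As $\kappa\to\infty$, the estimates above and the substitution $t=\kappa x_1$ show that it tends to $\operatorname{diag}(1,\dots,1,j_0)$, where
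$$j_0=(2\pi)^{-1/2}\int t^2\,\mathbb E\operatorname{sech}^4(st^2+t\xi+\nu^*)\,dt\in(0,\infty).$$
Its eigenvalues therefore lie in $[c,C]$ for all $\kappa\ge1$ and all $d$.

By (4), for $K\in\{K_0,K_1\}$,
$$D_a^*(x_jK)=x_j\,\mathbb E\big[K(T)\{W_1+\mu(s-\tanh T)\}-a\mu K'(T)\,\big|\,x,y\big].$$
Given $x$, its second moment is at most $Cx_j^2(1+\mu^2e^{-\kappa^2x_1^2/2})$ for $K_1$, and at most $Cx_j^2(1+\mu^2)e^{-\kappa^2x_1^2/4}$ for $K_0$. Hence, for $\kappa\ge1$,
$$\|D_a^*(x_jK_1)\|_2^2\le C(1+\eta^2\kappa^{-3}),\qquad\|D_a^*(\kappa^{3/2}x_1K_0)\|_2^2\le C/a. \tag{16}$$

**Step 2. Upper bound for the sampler.** For $\kappa\ge1$, (13), (16) and the Gram bound give
$$\operatorname{tr}(J_aV_a)\le C\{d(1+\eta^2\kappa^{-3})+1/a\}.$$
Since $\eta^2\,da=2\kappa\,d\kappa$, the integral over $a\in[\eta^{-2},1]$ is at most $C(d+\log\eta)$.

For $\kappa\le1$ we have $a\le\frac14$, and
$$\mathbb E[\zeta_a^2\mid x,U_a]=(1-a)^{-1}+\mu^2\operatorname{sech}^2T\le2+\eta^2x_1^2 .$$
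Choose an orthonormal basis of $\mathcal T_a$ that respects the blocks. Each basis vector $v$ involves only $T$, $x_1$ and at most one other coordinate. So (12), applied to the fixed model $(d,\eta)=(2,1)$ at level $\kappa^2$, gives $\mathbb E[v^2x_1^2]\le C/\kappa$. Thus $\operatorname{tr}(J_aV_a)\le Cd(1+\eta^2/\kappa)$, whose integral over $a\le\eta^{-2}$ is at most $Cd$.

We conclude that $\operatorname{tr}A^2\le\operatorname{tr}A\le C(d+\log\eta)$.

**Step 3. Lower bound for the sampler.** For integers $l\ge0$ with $2^{l+1}\le\eta$, put
$$S_l=\{2^l\le|\mu|<2^{l+1}\},\qquad f_l=\mathbf 1_{S_l}\,g_\nu .$$
Then $P(S_l)\asymp2^l/\eta$. The $f_l$ are orthogonal, and $\|f_l\|_2^2\le C2^l/\eta$ because $|g_\nu|\le2$. Since $S_l$ depends only on $x$, we have $D_af_l=\mathbf 1_{S_l}\partial_\nu b$.

Let $a\in[4^{-l}/2,\,4^{-l}]$. On $S_l$ we have $a\mu^2\le4$, so $\mathbb E[K_0^2\mid x]\ge c$ there. Hence
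$$\langle D_af_l,\partial_\nu b\rangle_a\ge c\,8^l/\eta,\qquad\|\partial_\nu b\|_a^2\le C\eta^2\kappa^{-3}\le C\,8^l/\eta .$$
It follows that
$$\langle f_l,Af_l\rangle=\|\Pi Df_l\|_{\mathcal H}^2\ge\int_{4^{-l}/2}^{4^{-l}}\frac{\langle D_af_l,\partial_\nu b\rangle_a^2}{\|\partial_\nu b\|_a^2}\,da\ge c\,\frac{2^l}{\eta}\ge c\|f_l\|_2^2 .$$
Therefore $\operatorname{tr}A^2\ge\sum_l\|Af_l\|_2^2/\|f_l\|_2^2\ge c\log\eta$. Main Theorem 4.1(d) gives $\operatorname{tr}A^2\ge d+1$. So $\operatorname{tr}A^2\asymp d+\log\eta$.

**Step 4. One fixed level.** Fix $a$ and let $\eta$ be large. The estimates of Step 1 at level one show that $g_{\theta_j}-x_jsW_1$ and $g_\nu-(s-\tanh\nu^*)$ tend to zero in $L^2$. The matrix $I$ has the same block structure as the Gram matrix. Hence
$$I\to\operatorname{diag}(1,\dots,1,\operatorname{sech}^2\nu^*)$$
uniformly in $d$. This proves the claim about the refitted estimate, and shows that $\operatorname{tr}(IV_a)\asymp\operatorname{tr}V_a$.

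By (16) and the block structure, the sandwich covariance has bounded diagonal entries in the basis of Step 1. Since $\partial_\nu b=\eta\kappa^{-3/2}(\kappa^{3/2}x_1K_0)$, this gives $[V_a]_{jj}\le C$ for $j\le d$, and $[V_a]_{\nu\nu}\le C\kappa^3/\eta^2\le C\eta$.

For the lower bound, Step 1 shows that the $2\times2$ block of $J_a$ has $J_{11}\asymp1$, $J_{\nu\nu}\asymp\eta^{-1}$ and $|J_{1\nu}|\le C\eta^{-2}$. We have $[V_a]_{\nu\nu}=\|D_a^*v\|_2^2$ for
$$v=\frac{J_{11}\,\partial_\nu b-J_{1\nu}\,\partial_{\theta_1}b}{J_{11}J_{\nu\nu}-J_{1\nu}^2}.$$
With $f_0$ from Step 3, we have $\langle D_af_0,\partial_\nu b\rangle_a\ge c/\eta$ and $|\langle D_af_0,\partial_{\theta_1}b\rangle_a|\le C\eta^{-2}$. So $\langle D_af_0,v\rangle_a\ge c$ for large $\eta$. By (9) and Cauchy–Schwarz,
$$[V_a]_{\nu\nu}\ge\langle D_af_0,v\rangle_a^2/\|f_0\|_2^2\ge c\,\eta .$$

Finally, (9) gives $\mathbb E[\psi_ag^\top]=J_a$. Hence $V_a\succeq I^{-1}$ and $\operatorname{tr}(IV_a)\ge d+1$. Together these bounds give $\operatorname{tr}(IV_a)\asymp d+\eta$. ∎

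**Proof of Proposition 5.2.** The model's drift is $\beta(1+u)$ with $\beta=\vartheta/(1+a\vartheta)$, so the model is regular. Its score is $g=y+(y^2-1)/2$, and $I=3/2$.

Put $S_1=\mathbb P_ny$ and $S_2=\mathbb P_n(y^2-1)$. Then $\sqrt n(S_1,S_2)\xrightarrow{\mathsf d}\mathcal N(0,\operatorname{diag}(1,2))$. By (3), the empirical loss at level $a$ is
$$\tfrac12\beta^2(1+a+2aS_1+a^2S_2)-\beta(S_1+aS_2).$$
The admissible range of $\beta$ contains $[-\frac13,\frac13]$. Hence, uniformly in $a$,
$$\hat\beta_a=\frac{S_1+aS_2}{1+a}+O_P(n^{-1}).$$

The sampler is a linear SDE, so its output is a Gaussian $\mathcal N(\mathsf m,1+\mathsf v)$. With $E_a=\exp\{\frac{1+\gamma}2\int_a^1\hat\beta_t\,dt\}$, the mean and variance equations give
$$\mathsf m=\frac{1+\gamma}2\int_0^1a^{(\gamma-1)/2}\hat\beta_aE_a\,da,\qquad\mathsf v=(1+\gamma)\int_0^1a^\gamma\hat\beta_aE_a^2\,da .$$
By the implicit function theorem, the refitted parameter is $\frac23(\mathsf m+\mathsf v/2)+O_P(n^{-1})$.

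The kernel $k_\gamma(a)=\frac{1+\gamma}2(a^{(\gamma-1)/2}+a^\gamma)$ has integral $3/2$. Therefore
$$\mathsf m+\mathsf v/2=c_\gamma S_1+(\tfrac32-c_\gamma)S_2+O_P(n^{-1}),\qquad c_\gamma=\int_0^1\frac{k_\gamma(a)}{1+a}\,da .$$
The asymptotic variance is
$$\tfrac49\{c_\gamma^2+2(\tfrac32-c_\gamma)^2\}=\tfrac23\{1+2(c_\gamma-1)^2\}.$$
Since $k_1(a)=1+a$, we have $c_1=1$. A change of variables gives
$$c_\gamma=\int_0^1\Big[\frac1{1+t^{2/(1+\gamma)}}+\frac{1/2}{1+t^{1/(1+\gamma)}}\Big]dt,$$
which is strictly decreasing in $\gamma$. ∎
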